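\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\fb}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cm}{C_{\min}}
\newcommand{\wl}{w_{\mathrm{lin}}}
\newcommand{\wb}{w_{\mathrm{bal}}}
\newcommand{\wa}{w_{\mathrm{all}}}
\DeclareMathOperator{\dH}{d_H}

\begin{document}

\title{The Limits of Rescue:\\ How Late a Binary Code Can Be Decoded with Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the binary symmetric channel (BSC), the decoding of a random code is asymptotically unreliable once its noise rank passes a known threshold. Struss, M\'edard and Duffy showed that conditioning on a late second codeword can rescue such a decoding, but a typical codebook never produces the event on which they condition. Here we ask how late a confident decoding can be when the code is fixed and may be designed for the purpose.

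Call a binary code balanced if each coordinate is zero in half of the codewords. For a linear code, this only excludes coordinates that are identically zero. For any finite log-likelihood ratios, we show that the ratio of posterior to prior probability of a maximum likelihood decoding is maximized, among balanced linear codes, by a direct sum of repetition codes. On a BSC with crossover probability $0<p<1/2$, it follows that if such a decoding of a balanced linear $[n,k]$ code corrects $t$ errors, then its posterior is at most $\min\{1,2^{-k}(2-2p)^{n-2t}\}$. This is attained within a factor of $5/2$ for all feasible $n,k,t$. At rates $0<R<\Cm=\log_2(2-2p)$, the threshold for the fraction of errors that these codes can correct with posterior tending to one is therefore exactly $\frac12(1-R/\Cm)$. It lies strictly inside the rescue window of the random codebook model.

For unrestricted binary codes, with a confident decoding required for every codeword, the threshold is exactly twice as large. Balanced nonlinear codes strictly outperform balanced linear codes at all of these rates. Finally, linear codes that achieve capacity on the BSC or on the erasure channel admit no rescue when $p\geq(1-R)/2$.
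\end{abstract}

\section{Introduction}
Suppose that a codeword $X^n$ is drawn uniformly from a codebook $\cC\subset\fb_2^n$ of size $2^k$ and sent over a binary symmetric channel (BSC) with crossover probability $0<p<1/2$. If $y$ is received, the confidence that can be placed in a decoding $c\in\cC$ is its blockwise soft output (SO),
\begin{align}\label{eq:SO}
S(c|y)\coloneqq P(X^n=c\mid Y^n=y)=\frac{\theta^{\dH(c,y)}}{\sum_{c'\in\cC}\theta^{\dH(c',y)}},\qquad \theta\coloneqq\frac{p}{1-p},
\end{align}
where $\dH$ is the Hamming distance. A decoder that tests noise sequences from most to least likely finds a codeword at distance $wn\leq n/2$ at rank $2^{nh(w)+o(n)}$, where $h$ is the binary entropy function. We can therefore measure the lateness of a codeword by its normalized distance $w$.

Struss, M\'edard and Duffy \cite{SMD} studied the probability that the nearest codeword of a random codebook of rate $R$ is correct, given the ranks in a decoded list. To state their findings, let $\log$ have base $2$, let $d(\cdot\Vert\cdot)$ be the binary relative entropy, and set
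\begin{align*}
\lambda\coloneqq\log\frac1\theta,\qquad \Cm\coloneqq\log(2-2p),\qquad
J(u)\coloneqq\begin{cases}0,&u\leq p,\\ d(u\Vert p),&u>p.\end{cases}
\end{align*}
Assume $0<R<\Cm$. Given only that the first codeword is at normalized distance $w_1$, it is asymptotically correct if $w_1<w^*$ and incorrect if $w_1>w^*$ \cite{GRAND,SMD}, where
\begin{align*}
w^*\coloneqq\begin{cases}h^{-1}(1-R),&R\leq1-h(p),\\ (\Cm-R)/\lambda,&R\geq1-h(p).\end{cases}
\end{align*}
Given also that the second codeword is at $w_2>w_1$, the outcome is decided by the sign of
\begin{align}\label{eq:D}
D(w_1,w_2)\coloneqq \Cm-R+J(w_2)-\lambda w_1.
\end{align}
Thus a sufficiently late second codeword rescues the first throughout the window
\begin{align}\label{eq:window}
w^*<w_1<\bar w\coloneqq\frac12-\frac R\lambda .
\end{align}

These are conditional statements about an ensemble, and the condition is extremely rare. A rescue requires $w_2>\max\{p,w^*\}\geq h^{-1}(1-R)$, so the second rank must exceed $2q$, where $q=\lceil2^{n-k+\epsilon n}\rceil$ and $\epsilon>0$. One of the first two groups of $q$ guesses then contains no codeword. By the union bound, the probability that a random codebook has \emph{any} received word with this property is at most $2^{n+1}\exp(-2^{\epsilon n})$. The window in eq.~\eqref{eq:window} therefore says nothing about a typical long code.

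The question studied here is how much of that window a code can realize. We call a decoding of a fixed code \emph{rescued} if it lies beyond $w^*$ and yet its exact SO, eq.~\eqref{eq:SO}, tends to one. Errors in a coordinate on which all codewords agree have no effect on eq.~\eqref{eq:SO}, so the answer depends on whether such coordinates are allowed. We call a code \emph{balanced} if every coordinate is zero in exactly half of its codewords. A linear code is balanced unless one of its coordinates is identically zero.

\begin{definition}\label{def:radius}
The \emph{confidence radius} of a class of binary codes at rate $R$ is the supremum of all $w$ with the following property. For all large $n$ there is a code $\cC_n$ in the class with $2^{\lfloor nR\rfloor}$ codewords, and for each $c\in\cC_n$ a word $y_c$ with $\dH(c,y_c)\geq wn$, such that $\min_{c}S(c|y_c)\to1$. We write $\wl$, $\wb$ and $\wa$ for the confidence radii of balanced linear codes, balanced codes and all codes.
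\end{definition}

Asking for a word $y_c$ for every $c$ rules out codes in which a single codeword has been isolated. For a linear code, one suitable noise sequence serves all codewords. That sequence occurs with probability at least $p^n$, so the rescue is at worst exponentially rare.

Our main finite-blocklength result is that a maximum likelihood (ML) decoding of a balanced linear $[n,k]$ code satisfies
\begin{align}\label{eq:main}
S(c|y)\leq \min\big\{1,\;2^{-k}(2-2p)^{n-2t}\big\},\qquad t=\dH(c,y),
\end{align}
and that for every feasible $n,k,t$ some such code comes within a factor of $5/2$ of this bound. It is a special case of Proposition~\ref{prop:soft}, which solves the extremal problem for each fixed realization of soft information. For the BSC and $0<R<\Cm$, we then establish that
\begin{align}\label{eq:chain}
w^*\;<\;\wl=\frac12\Big(1-\frac R{\Cm}\Big)\;<\;\wb\;\leq\;\min\{\bar w,\wa\},\qquad \wa=1-\frac R{\Cm}.
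\end{align}
Rescue is thus possible for balanced linear codes at each of these rates, but it stops strictly before $\bar w$. Part of the loss is due to linearity: balanced nonlinear codes go further, and they reach $\bar w$ to first order as $R\to0$. We do not determine $\wb$ exactly. Table~\ref{tab} gives the values for the parameters used in \cite[Fig.~1]{SMD}.

\begin{table}[h]
\centering
\caption{Thresholds for $R=0.7$ and $p=0.1$.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & Distance $w$ & Rank exponent $h(w)$\\
\midrule
Start of the rescue window, $w^*$ & 0.0467 & 0.272\\
Linear codes achieving erasure capacity (upper bound) & 0.0523 & 0.296\\
Balanced linear codes, $\wl$ (exact) & 0.0873 & 0.427\\
All codes, $\wa$ (exact) & 0.1745 & 0.668\\
End of the rescue window, $\bar w$ & 0.2792 & 0.854\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:background} reviews related work. Section~\ref{sec:finite} identifies the most confident linear code at finite blocklength. Section~\ref{sec:shannon} determines $\wl$ and bounds how late a second codeword can be. Section~\ref{sec:capacity} shows that capacity-achieving linear codes cannot be rescued on sufficiently noisy channels. Section~\ref{sec:nonlinear} treats $\wa$ and $\wb$, and Section~\ref{sec:conclusion} lists what remains open.

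\section{Background}\label{sec:background}
Forney \cite{Forney} based optimal erasure decisions on eq.~\eqref{eq:SO}. The connection between confidence and noise rank comes from Guessing Random Additive Noise Decoding \cite{GRAND} and its soft-output version \cite{SOGRAND}. M\'edard and Duffy \cite{MD} used it to show that a fraction of transmissions can be decoded confidently at rates up to $\Cm$, which they call the min-capacity. The rescue window is due to \cite{SMD}, where the evidence for linear codes is numerical and concerns two codes, of lengths $16$ and $17$.

Two upper bounds on $\wl$ are available from standard facts. The first holds for all balanced codes. Their average distance from any $y$ is $n/2$, so Jensen's inequality in eq.~\eqref{eq:SO} gives
\begin{align}\label{eq:jensen}
|\cC|\,S(c|y)\leq 2^{\lambda(n/2-\dH(c,y))},
\end{align}
and hence $\wb\leq\bar w$. The second comes from the Newton radius of Helleseth and Kl{\o}ve \cite{HK}, which is the largest weight of a uniquely correctable error; see also \cite{GK,SY}. For a balanced binary linear code it is at most $(n-k)/2$ \cite{HK,GK}, so $\wl\leq(1-R)/2$. This is the closest earlier result to ours, and eq.~\eqref{eq:main} recovers it as $p\to0$. The value of $\wl$ in eq.~\eqref{eq:chain} is strictly below both bounds for every $0<p<1/2$.

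For a linear code, an upper bound on SO is a lower bound on the probability of a coset. Sullivan's inequality \cite{Sullivan} bounds that probability from above. For random linear codes, lower bounds on the number of codewords in every sufficiently large ball are given by Blinovsky \cite{Blinovsky} and by Doron et al.\ \cite{Doron}. Our bound applies to every balanced linear code.

The proof combines two existing operations. Merging parallel equations and then imposing one of them is how Crowston et al.\ \cite{Crowston} bound the best solution of a weighted linear system over $\fb_2$. Writing a partition function as a combination of a deleted and a contracted one is the basis of the random-cluster model \cite{FK}. Merging first ensures that both coefficients in that combination are positive, even though the received word contains errors.

\section{The Most Confident Linear Code}\label{sec:finite}
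The main result of this section, Proposition~\ref{prop:soft}, holds for hard and soft decisions alike. Let $W$ be any memoryless binary-input channel. Fix a codeword $c$ and an output $y$ whose log-likelihood ratios
\begin{align*}
\ell_i\coloneqq\ln\frac{W(y_i|c_i)}{W(y_i|c_i+1)},\qquad i\in[n]\coloneqq\{1,\dots,n\},
\end{align*}
are finite. Write $\ell(B)=\sum_{i\in B}\ell_i$ for a set $B$, and $\ell(v)=\sum_{i:v_i=1}\ell_i$ for a binary word $v$. If $\cC$ is linear of dimension $k$, then $1/S(c|y)=\sum_{v\in\cC}e^{-\ell(v)}$. The ratio of posterior to prior is therefore
\begin{align*}
\Gamma(\cC)\coloneqq2^kS(c|y)=\big(\E\, e^{-\ell(V)}\big)^{-1},\qquad V\text{ uniform on }\cC.
\end{align*}
We hold $\ell$ fixed and vary $\cC$. The last expression also defines $\Gamma$ for a linear code on a subset of $[n]$, with $\Gamma=1$ on the empty set. If $\cC$ is balanced, then $\E\,\ell(V)=\ell([n])/2$. As an ML decoding has $\ell(v)\geq0$ for all $v\in\cC$, it then has $\ell([n])\geq0$.

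The repetition code on a set $B$ has $\Gamma=g(\ell(B))$, where $g(s)\coloneqq2/(1+e^{-s})$. Since $g(0)=1$ and $(\ln g)'(s)=1/(1+e^s)$ is decreasing, we have
\begin{align}
g(s)&\leq e^{(s-s')/2}g(s') &&\text{for }0\leq s'\leq s,\label{eq:g1}\\
g(js)&\leq g(s)^j &&\text{for } s\geq0,\ j=0,1,2,\dots.\label{eq:g2}
\end{align}
We first prove an auxiliary statement that places no condition on $\ell$.

\begin{lemma}\label{lem:peel}
Let $\cC$ be a balanced linear code on a coordinate set $I$. Then $I$ is a disjoint union of sets $B_0,B_1,\dots,B_r$, where $r\geq0$ and $B_0$ may be empty, such that $\ell(B_0)\leq0$, $\ell(B_j)>0$ for $j\geq1$, and
\begin{align}\label{eq:peel}
\Gamma(\cC)\leq e^{\ell(B_0)/2}\prod_{j=1}^r g(\ell(B_j)).
\end{align}
\end{lemma}
\begin{proof}
We use induction on $|I|$. If $\ell(I)\leq0$, which includes the case $I=\emptyset$, take $B_0=I$. Jensen's inequality gives $\Gamma(\cC)\leq e^{\ell(I)/2}$, as required.

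Now let $\ell(I)>0$. Call two coordinates equivalent if they agree in every codeword. Some equivalence class $B$ has $s\coloneqq\ell(B)>0$. The common value $b(v)$ of the coordinates in $B$ is a nonzero linear form on $\cC$. Let $\cC'$ be the restriction of $\cC$ to $I\setminus B$, and let $\cC''$ be the restriction of the subcode $\ker b$ to $I\setminus B$. Clearly $\cC'$ is balanced. So is $\cC''$: a coordinate that vanishes on $\ker b$ equals $0$ or $b$ as a linear form on $\cC$, and neither is possible outside $B$.

Using $e^{-sb(v)}=e^{-s}+(1-e^{-s})1_{\{b(v)=0\}}$ and $P(b(V)=0)=1/2$, we obtain
\begin{align*}
\frac1{\Gamma(\cC)}=e^{-s}\,\frac1{\Gamma(\cC')}+\frac{1-e^{-s}}2\,\frac1{\Gamma(\cC'')}.
\end{align*}
Both coefficients are positive, and their sum is $1/g(s)$. Hence $\Gamma(\cC)\leq g(s)\max\{\Gamma(\cC'),\Gamma(\cC'')\}$. Apply the induction hypothesis to the code that attains the maximum, and append $B$ to the resulting sets.
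\end{proof}

Call a partition of $[n]$ \emph{admissible} if each of its blocks has $\ell(B)\geq0$. When $\ell([n])\geq0$, define
\begin{align*}
\Gamma^*\coloneqq\max_{\mathcal P\text{ admissible}}\ \prod_{B\in\mathcal P}g(\ell(B)).
\end{align*}

\begin{proposition}\label{prop:soft}
Let $\ell\in\mathbb R^n$ satisfy $\ell([n])\geq0$, and let $\mathcal P$ be an admissible partition that attains $\Gamma^*$.
\begin{enumerate}
\item Every balanced linear code of length $n$ has $\Gamma(\cC)\leq\Gamma^*$. Equality holds for the direct sum $\cD$ of the repetition codes on the blocks of $\mathcal P$.
\item For each $1\leq k\leq|\mathcal P|$, there is a balanced linear $[n,k]$ code for which the decoding is ML and has SO satisfying
\begin{align*}
\frac1S\leq1+\frac32\cdot\frac{2^k}{\Gamma^*}.
\end{align*}
\end{enumerate}
\end{proposition}
\begin{proof}
For the first part, take the sets from Lemma~\ref{lem:peel}, and let $j$ be the least index with $s\coloneqq\ell(B_0\cup\dots\cup B_j)\geq0$. If $j=0$, then $\ell(B_0)=0$, and the right-hand side of eq.~\eqref{eq:peel} is already the value of an admissible partition. If $j\geq1$, then $0\leq s<\ell(B_j)$, and two applications of eq.~\eqref{eq:g1} give
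\begin{align*}
e^{\ell(B_0)/2}\prod_{i=1}^{j}g(\ell(B_i))\leq e^{(s-\ell(B_j))/2}g(\ell(B_j))\leq g(s).
\end{align*}
Merging $B_0,\dots,B_j$ thus yields an admissible partition with value at least $\Gamma(\cC)$. The equality $\Gamma(\cD)=\Gamma^*$ holds because $\Gamma$ is multiplicative over direct sums.

For the second part, let $r=|\mathcal P|=\dim\cD$. Choose $\cC$ uniformly among the $k$-dimensional subspaces of $\cD$ that contain the all-ones word $\one$. Each of these is balanced, and the decoding is ML because $\ell(v)\geq0$ on $\cD$. Any $v\in\cD\setminus\{0,\one\}$ lies in $\cC$ with probability $(2^k-2)/(2^r-2)\leq2^{k-r}$. As $\sum_{v\in\cD}e^{-\ell(v)}=2^r/\Gamma^*$, it follows that
\begin{align*}
\E\Big[\frac1S\Big]\leq1+e^{-\ell([n])}+\frac{2^k}{\Gamma^*}.
\end{align*}
Eq.~\eqref{eq:g1} gives $\Gamma^*\leq e^{\ell([n])/2}$, so the middle term is at most $1/\Gamma^*\leq2^{k-1}/\Gamma^*$. Some choice of $\cC$ does at least as well as the average.
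\end{proof}

We now return to the BSC. An ML decoding of a balanced linear $[n,k]$ code lies at distance $t\leq\min\{n/2,n-k\}$, since the average distance is $n/2$ and some codeword agrees with $y$ on an information set. We call these values of $t$ feasible. Let $S^*(n,k,t)$ be the largest SO of an ML decoding at distance $t$ over all such codes.

\begin{corollary}[The best SO on the BSC]\label{cor:bsc}
Let $1\leq k\leq n$ and $0\leq t\leq\min\{n/2,n-k\}$, and set $U=2^{-k}(2-2p)^{n-2t}$. Then
\begin{align*}
\frac25\min\{1,U\}\leq\frac{U}{U+3/2}\leq S^*(n,k,t)\leq\min\{1,U\}.
\end{align*}
\end{corollary}
\begin{proof}
With $s=\ln(1/\theta)$, we have $\ell_i=-s$ in the $t$ error positions and $\ell_i=s$ elsewhere. The blocks of an admissible partition have $\ell(B)=j_Bs$ for nonnegative integers $j_B$ with sum $n-2t$. By eq.~\eqref{eq:g2}, $\Gamma^*\leq g(s)^{n-2t}=(2-2p)^{n-2t}$. Equality is attained by pairing each error position with a correct position and leaving the other $n-2t$ positions as singletons. This partition has $n-t\geq k$ blocks, so both parts of Proposition~\ref{prop:soft} apply.
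\end{proof}

The upper bound can also be read as a statement about syndromes. Let $\bH$ be a full-rank parity-check matrix of a balanced linear code, and let $N_p$ be the noise of the BSC. A syndrome $\sigma$ whose coset leader has weight $t$ gives the SO $p^t(1-p)^{n-t}/P(\bH N_p=\sigma)$. Hence
\begin{align*}
P(\bH N_p=\sigma)\geq2^{-(n-k)}\big(4p(1-p)\big)^t,
\end{align*}
with equality for the direct sum of $t$ repetition codes of length two and $n-2t$ uncoded bits.

\section{Shannon Theory}\label{sec:shannon}
From here on the channel is the BSC and $0<R<\Cm$. We will use repeatedly that
\begin{align}\label{eq:gap}
2\Cm<\lambda,
\end{align}
which is equivalent to $4p(1-p)<1$. For the best balanced linear code, the role of the decision function in \cite{SMD} is played by
\begin{align*}
\Delta_{\mathrm{lin}}(w)\coloneqq(1-2w)\Cm-R.
\end{align*}

\begin{proposition}\label{prop:lin}
Let $0\leq w\leq\min\{1/2,1-R\}$ and $S_n^*=S^*(n,\lfloor nR\rfloor,\lfloor nw\rfloor)$. Then
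\begin{align*}
\Delta_{\mathrm{lin}}(w)<0&\implies \tfrac1n\log S_n^*\to\Delta_{\mathrm{lin}}(w),\\
\Delta_{\mathrm{lin}}(w)>0&\implies 1-S_n^*\leq2^{-n\Delta_{\mathrm{lin}}(w)+O(1)}.
\end{align*}
The confidence radius of balanced linear codes is $\wl=\frac12(1-R/\Cm)$, and $w^*<\wl<\bar w$.
\end{proposition}
\begin{proof}
Both implications follow from Corollary~\ref{cor:bsc}, as $U=2^{n\Delta_{\mathrm{lin}}(w)+O(1)}$. The root of $\Delta_{\mathrm{lin}}$ is less than $(1-R)/2$, so the second implication shows that $\wl$ is at least this root. Conversely, a decoding with SO above $1/2$ is ML and has $U>1/2$, so its normalized distance exceeds the root by at most $O(1/n)$.

By eq.~\eqref{eq:gap}, $\wl=1/2-R/(2\Cm)<\bar w$. If $R\geq1-h(p)$, eq.~\eqref{eq:gap} also gives $w^*=(\Cm-R)/\lambda<(\Cm-R)/(2\Cm)=\wl$. On the interval $0\leq R\leq1-h(p)$, the function $h^{-1}(1-R)-\frac12(1-R/\Cm)$ is convex, zero at the left endpoint and negative at the right endpoint. It is therefore negative in between.
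\end{proof}

The codes in Corollary~\ref{cor:bsc} repeat coordinates. The next result shows that the threshold does not depend on this feature.

\begin{proposition}\label{prop:good}
For each $0<w<\wl$, the property in Definition~\ref{def:radius} holds for a sequence of linear codes whose minimum distance and dual distance both grow linearly in $n$.
\end{proposition}
\begin{proof}
Choose constants with $2w<\alpha<2\wl$ and $w/\alpha<u<u'<1/2$, and then
\begin{align*}
0<\epsilon<\min\{R,\ 1-h(u'),\ (u'-u)\lambda\}.
\end{align*}
Take the direct sum of uniformly random linear codes with parameters $[n_1,k_1]$ and $[n_2,k_2]$, where $n_1=\lfloor\alpha n\rfloor$, $k_1=\lfloor\epsilon n_1\rfloor$, $n_2=n-n_1$ and $k_2=\lfloor nR\rfloor-k_1$. Since $1-\alpha>R/\Cm$, the rate $k_2/n_2$ has a limit in $(0,\Cm)$. Fix a noise sequence of weight $\lfloor un_1\rfloor$ in the first component and zero in the second. Its weight exceeds $wn$ for large $n$.

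A given nonzero word belongs to component $i$ with probability at most $2^{k_i-n_i}$. With probability tending to one, therefore, no nonzero codeword of the first component is within distance $u'n_1$ of its noise. The SO of that component then satisfies $1/S_1\leq1+2^{k_1-(u'-u)\lambda n_1}\to1$. For the second component,
\begin{align*}
\E[1/S_2]-1\leq2^{k_2-n_2}(1+\theta)^{n_2}=2^{k_2-n_2\Cm}\to0.
\end{align*}
So the overall SO, $S_1S_2$, tends to one in probability. By the Gilbert--Varshamov union bound, both components and their duals have linear minimum distance with probability tending to one. The direct sum inherits both properties.
\end{proof}

In \cite{SMD}, the far end of the window is reached by letting $w_2$ approach $1/2$. A balanced linear code of positive rate cannot do this.

\begin{proposition}\label{prop:second}
Let $j=\lceil\log(n+2)\rceil$, and let $\cC$ be a balanced linear $[n,k]$ code with $k\geq j$. If the two codewords nearest to some $y$ are at distances $t_1<t_2$, then $t_2\leq(n-k+j)/2$.
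\end{proposition}
\begin{proof}
Let $c$ be the nearest codeword, and put $\ell_i=1$ where $c_i=y_i$ and $\ell_i=-1$ elsewhere. Then $\ell([n])=n-2t_1$, and every nonzero $v\in\cC$ has $\ell(v)=\dH(c+v,y)-t_1\geq t_2-t_1>0$. The average of $\ell(v)$ is half the total of $\ell$, so that total is positive. Some class $B$ of equivalent coordinates therefore has $\ell(B)\geq1$.

Pass to the code $\cC''$ from the proof of Lemma~\ref{lem:peel}. It is balanced, its dimension is smaller by one, its nonzero words obey the same lower bound, and the total of $\ell$ has dropped by at least one. After $k-j$ such steps, the dimension is $j$ and the total is an integer $m\leq n-2t_1-(k-j)$. Averaging over the remaining nonzero words gives
\begin{align*}
2(t_2-t_1)\leq\frac{2^jm}{2^j-1}<m+1,
\end{align*}
since $m\leq n<2^j-1$. Hence $2(t_2-t_1)\leq m$, and the claim follows.
\end{proof}

\begin{example}[BSC]\label{ex:bsc}
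Let $R=0.7$ and $p=0.1$, so that $\Cm\approx0.848$, $\lambda\approx3.170$ and $\wl\approx0.0873$. By Proposition~\ref{prop:second}, a limiting pair $w_1<w_2$ arising from balanced linear codes has $w_2\leq0.15$. For such pairs, the criterion $D(w_1,w_2)>0$ can hold only if $w_1<0.0523$. The rescues that Proposition~\ref{prop:lin} provides between $0.0523$ and $\wl$ are thus not detected by the second-rank criterion.
\end{example}

\section{Capacity-Achieving Linear Codes}\label{sec:capacity}
The codes in Proposition~\ref{prop:good} protect their coordinates very unevenly. We now show that achieving capacity restricts rescue further. A sequence of codes with rates tending to $R$ is said to achieve capacity on the BSC, or on the binary erasure channel (BEC), if $H(X^n|Y^n)=o(n)$ on every channel of that family whose capacity exceeds $R$. A vanishing bit error probability suffices. In particular, extended primitive narrow-sense BCH codes, one of which is examined in \cite{SMD}, achieve capacity on the BEC \cite{KKMPSU}.

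Let $N_a$ have $n$ independent Bernoulli$(a)$ entries. The next lemma turns an entropy bound, which concerns typical syndromes, into a bound for all syndromes. Its first step is Marton's concentration argument \cite{Marton}. Its last step is a weighted form of the familiar fact that a subset containing more than half of a group has the whole group as its sumset.

\begin{lemma}\label{lem:syndromes}
Fix $\delta\in(0,1/2)$, and consider linear $[n,k]$ codes whose parity-check matrices satisfy $H(\bH N_\delta)=n-k-o(n)$. With $u=2\delta(1-\delta)$, it holds for each fixed $p\in(0,1/2)$ that
\begin{align*}
\min_{\sigma\in\fb_2^{n-k}}P(\bH N_p=\sigma)\geq2^{-(n-k)-nJ(u)-o(n)}.
\end{align*}
\end{lemma}
\begin{proof}
For $a\in[\delta,1/2)$, define $f_a(x)=2^{n-k}P(\bH N_a=\bH x)$ and $m(a)=\E_x\ln f_a(x)$, where $x$ is uniform on $\fb_2^n$. As $\E_xf_a=1$, we have $m(a)\leq0$. Adding independent noise cannot decrease the entropy of the syndrome, so
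\begin{align*}
K_a\coloneqq\E_x[f_a\ln f_a]=(n-k-H(\bH N_a))\ln2\leq K_\delta=o(n).
\end{align*}

\emph{Step 1: most syndromes have nearly uniform probability.}
Changing one coordinate of $x$ changes $\ln f_a(x)$ by at most $L=\ln((1-\delta)/\delta)$. The bounded differences inequality \cite{McDiarmid} gives
\begin{align}\label{eq:mcd}
\ln\E_xe^{\tau(\ln f_a-m(a))}\leq n\tau^2L^2/8\qquad\text{for all }\tau\in\mathbb R.
\end{align}
By the variational formula for relative entropy, $\tau(K_a-m(a))\leq K_a+n\tau^2L^2/8$. Optimizing over $\tau>0$ yields $-m(a)\leq L\sqrt{nK_\delta/2}=o(n)$, uniformly in $a$.

\emph{Step 2: most syndromes say little about individual noise bits.}
Let $e_i$ be the $i$-th unit vector and $\pi_i(x)=P(N_{a,i}=1\mid\bH N_a=\bH x)$. Flipping bit $i$ in every member of the coset of $x$ shows that
\begin{align*}
r_i(x)\coloneqq\frac{f_a(x+e_i)}{f_a(x)}=(1-\pi_i(x))\frac a{1-a}+\pi_i(x)\frac{1-a}a=1+\frac{1-2a}{a(1-a)}(\pi_i(x)-a).
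\end{align*}
The substitution $x\mapsto x+e_i$ gives $\E_xr_i=\E_x[1/r_i]$. Differentiating $m$ and using this identity,
\begin{align*}
m'(a)=\sum_i\frac{\E_x[\pi_i-a]}{a(1-a)}=\sum_i\frac{\E_x[r_i-1]}{1-2a}=\frac1{2(1-2a)}\sum_i\E_x\frac{(r_i-1)^2}{r_i}.
\end{align*}
Since $r_i\leq e^L$, there is a constant $\kappa>0$ such that $m'(a)\geq\kappa\sum_i\E_x(\pi_i-a)^2$ for all $a$ near $\delta$. Choose $\epsilon_n\downarrow0$ with $|m(\delta)|/\epsilon_n=o(n)$. As $m\leq0$, the mean value theorem provides $a=a_n\in[\delta,\delta+\epsilon_n]$ with $m'(a)=o(n)$. For this $a$, the Cauchy--Schwarz inequality gives $\E_x\sum_i|\pi_i-a|=o(n)$.

By eq.~\eqref{eq:mcd}, $\ln f_a<m(a)-L\sqrt n$ on at most a fraction $e^{-2}$ of all words. By Markov's inequality, $\sum_i|\pi_i-a|$ exceeds ten times its mean on at most a tenth of them. Hence there is a set $A$, containing at least three quarters of $\fb_2^n$, on which uniformly
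\begin{align}\label{eq:goodset}
f_a(x)\geq2^{-o(n)}\qquad\text{and}\qquad\sum_i|\pi_i(x)-a|=o(n).
\end{align}

\emph{Step 3: every syndrome is a sum of two such syndromes.}
Fix $z\in\fb_2^n$. At least half of all $x$ have both $x\in A$ and $x+z\in A$, and these $x$ cover at least $2^{n-k-1}$ syndromes. Let $N$ and $N'$ be independent copies of $N_a$. Their sum is distributed as $N_b$ with $b=2a(1-a)\to u$. For each such $x$, the event
\begin{align*}
F_x=\{\bH N=\bH x,\ \bH N'=\bH(x+z)\}
\end{align*}
has probability at least $2^{-2(n-k)-o(n)}$. Given $F_x$, the two noise sequences remain independent, so by eq.~\eqref{eq:goodset} the expected weight of $N+N'$ is $un+o(n)$.

Let $\phi(v)=P(N_p=v)/P(N_b=v)$. As $\log\phi(v)$ is affine in the weight of $v$, with bounded slope, Jensen's inequality gives $\E[\phi(N+N')\mid F_x]\geq2^{-nd(u\Vert p)-o(n)}$. Events $F_x$ with different syndromes $\bH x$ are disjoint, and so
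\begin{align*}
P(\bH N_p=\bH z)=\E\big[\phi(N+N')1_{\{\bH(N+N')=\bH z\}}\big]\geq2^{-(n-k)-nd(u\Vert p)-o(n)}
\end{align*}
uniformly in $z$. This proves the lemma for $p\leq u$. For $p>u$, the noise $N_p$ is distributed as $N_u$ plus independent noise, so its smallest syndrome probability is at least that of $N_u$.
\end{proof}

The resulting bound on SO is the expression in eq.~\eqref{eq:D}, with the second codeword placed at $u$.

\begin{proposition}\label{prop:capacity}
Consider linear codes with rates tending to $R\in(0,\Cm)$. If they achieve capacity on the BSC, let $u=2\delta(1-\delta)$ with $\delta=h^{-1}(1-R)$. If they achieve capacity on the BEC, let $u=(1-R)/2$. In either case, uniformly over codewords $c$ and received words $y$,
\begin{align*}
S(c|y)\leq2^{nD(w,u)+o(n)},\qquad w=\dH(c,y)/n.
\end{align*}
If $p\geq u$, then $D(w,u)=-\lambda(w-w^*)$, so no rescue occurs at any fixed $w>w^*$.
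\end{proposition}
\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:syndromes}. On a BSC with crossover probability $a$, a linear code has $H(X^n|Y^n)=nh(a)-H(\bH N_a)$. In the first case, it follows for every $a<\delta$ that $H(\bH N_\delta)\geq H(\bH N_a)=nh(a)-o(n)$. Letting $a\uparrow\delta$ gives the hypothesis.

In the second case, choose $\delta<1/2$ with $4\delta(1-\delta)=1-R$. Samorodnitsky's inequality \cite{Sam}, in the form given in \cite[Theorem~1]{Hazla}, states that for any random input and any $0\leq\varepsilon\leq4\delta(1-\delta)$,
\begin{align*}
H(X^n|Y^n_{\mathrm{BSC}(\delta)})\leq(h(\delta)-\varepsilon)n+H(X^n|Y^n_{\mathrm{BEC}(\varepsilon)}).
\end{align*}
Thus $H(\bH N_\delta)\geq\varepsilon n-o(n)$ for every $\varepsilon<1-R$, which is again the hypothesis.

Now $S(c|y)=2^{-n(1-\Cm+\lambda w)}/P(\bH N_p=\bH y)$, and Lemma~\ref{lem:syndromes} gives the bound. In both cases $u\geq h^{-1}(1-R)$, where for the BEC we use $h(u)\geq2u$. So $p\geq u$ implies $J(u)=0$ and $w^*=(\Cm-R)/\lambda$.
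\end{proof}

Since $h(\delta)\geq4\delta(1-\delta)$, both values of $u$ are at most $(1-R)/2$. The condition $R<\Cm$ reads $p<1-2^{R-1}$, and $(1-R)/2<1-2^{R-1}$. At every rate there is therefore an interval of channels on which the window in eq.~\eqref{eq:window} is nonempty and these codes realize none of it.

\begin{example}[BSC continued]
At $R=0.7$, long extended BCH codes admit no rescue for $0.15\leq p<0.1877$. At $p=0.1$, they admit none beyond $w=0.0523$. For linear codes that achieve capacity on the BSC we have $u\approx0.1008$, so at $p=0.1$ they admit none beyond $w^*+2\cdot10^{-6}$.
\end{example}

\section{Nonlinear Codes}\label{sec:nonlinear}
For an arbitrary code, a single codeword can have a confident decoding at a large distance simply by being far from the others. We show that few codewords can do so at once. As in Bonami's proof of hypercontractivity \cite{Bonami}, the argument applies a two-point inequality to one coordinate at a time.

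\begin{lemma}\label{lem:twopoint}
Let $\eta\in(0,1)$ solve $\eta+1/\eta=2/\theta$. For all $a>0$ and $b\geq0$,
\begin{align*}
\max\Big\{\frac{2^{-\Cm}}{a+b\theta},\ \frac1{a+b/\theta}\Big\}\leq\frac12\Big(\frac1{a+b\eta}+\frac1{a+b/\eta}\Big).
\end{align*}
\end{lemma}
\begin{proof}
The right-hand side equals $(a+b/\theta)/Q$, where $Q=a^2+2ab/\theta+b^2$. As $(a+b/\theta)^2\geq Q$, it dominates the second term. As $2^{-\Cm}=(1+\theta)/2$ and
\begin{align*}
2(a+b\theta)(a+b/\theta)-(1+\theta)Q=(1-\theta)(a-b)^2\geq0,
\end{align*}
it also dominates the first.
\end{proof}

\begin{proposition}[A Kraft inequality for SO]\label{prop:kraft}
For any code $\cC\subset\fb_2^n$ and any choice of received words $y_c$, $c\in\cC$,
\begin{align}\label{eq:kraft}
\sum_{c\in\cC}S(c|y_c)\,2^{-(n-\dH(c,y_c))\Cm}\leq1.
\end{align}
For $0<R<\Cm$, the confidence radius of all binary codes is $\wa=1-R/\Cm$.
\end{proposition}
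\begin{proof}
For $c\in\cC$, define the polynomial
\begin{align*}
Z_c(\xi_1,\dots,\xi_n)=\sum_{c'\in\cC}\ \prod_{i:\,c'_i\neq c_i}\xi_i.
\end{align*}
Then $S(c|y)=1/Z_c(\xi)$, where $\xi_i=\theta$ if $y_i=c_i$ and $\xi_i=1/\theta$ otherwise. When the other variables are positive, $Z_c$ has the form $a+b\xi_i$ with $a\geq1$ and $b\geq0$. Applying Lemma~\ref{lem:twopoint} to each variable in turn gives
\begin{align*}
S(c|y_c)\,2^{-(n-\dH(c,y_c))\Cm}\leq2^{-n}\sum_{\xi\in\{\eta,1/\eta\}^n}\frac1{Z_c(\xi)}=2^{-n}\sum_{y\in\fb_2^n}S_\eta(c|y),
\end{align*}
where $S_\eta$ is eq.~\eqref{eq:SO} with $\eta$ in place of $\theta$. Since $\sum_cS_\eta(c|y)=1$ for each $y$, summing over $c$ proves eq.~\eqref{eq:kraft}.

If $w$ has the property in Definition~\ref{def:radius}, eq.~\eqref{eq:kraft} forces $R\leq(1-w)\Cm$. Conversely, let $R<(1-w)\Cm$. Corollary~\ref{cor:bsc} with $t=0$ provides codes of length $n-\lceil wn\rceil$ and dimension $\lfloor nR\rfloor$ with $S(c|c)\to1$. Append $\lceil wn\rceil$ zeros to every codeword, and obtain $y_c$ by flipping them. The SO is unchanged.
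\end{proof}

The last construction uses constant coordinates, which is why $\wa$ can exceed $1/2$. It remains to show that nonlinear codes go beyond $\wl$ even when they are balanced.

An \emph{$(n,t,\Gamma)$-configuration} is a code $\cD\subset\fb_2^n$ that is closed under complementation, together with words $y_c$ such that, for all $c\in\cD$,
\begin{align*}
y_{c+\one}=y_c+\one,\qquad\dH(c,y_c)=t,\qquad|\cD|\,S(c|y_c)=\Gamma.
\end{align*}
A Cartesian product of configurations is a configuration, in which the parameters $n$ and $t$ add and the parameters $\Gamma$ multiply.

\begin{lemma}\label{lem:thin}
Let $k\geq1$ and $2^{k+1}\leq\Gamma$. An $(n,t,\Gamma)$-configuration has a balanced subcode of size $2^k$ in which every codeword satisfies $1/S(c|y_c)\leq1+2^{k+3}/\Gamma$.
\end{lemma}
\begin{proof}
Put $K(c,c')=\theta^{\dH(c',y_c)-t}$, so that $\sum_{c'\in\cD}K(c,c')=|\cD|/\Gamma$. There are $|\cD|/2\geq\Gamma/2\geq2^k$ complementary pairs. Select $2^k$ of them uniformly at random. For a selected $c$, let $I(c)$ be the sum of $K(c,c')$ over the selected words outside its own pair. Then $I(c)=I(c+\one)$, and the expectation of $I(c)$, given that $c$ is selected, is at most
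\begin{align*}
\frac{2^k-1}{|\cD|/2-1}\cdot\frac{|\cD|}\Gamma\leq\frac{2^{k+1}}\Gamma.
\end{align*}
For some selection, therefore, at least half of the pairs have $I\leq2^{k+2}/\Gamma$. Keep $2^{k-1}$ of these pairs, which form a balanced code. In that code $1/S(c|y_c)\leq1+I(c)+\theta^{n-2t}$. Eq.~\eqref{eq:jensen}, applied to $\cD$, gives $\theta^{n-2t}\leq\Gamma^{-2}\leq1/\Gamma$.
\end{proof}

\begin{proposition}\label{prop:bal}
For $0<R<\Cm$, it holds that $\wl<\wb\leq\bar w$. Moreover, for fixed $p$, $\wb=\bar w-o(R)$ as $R\to0$.
\end{proposition}
\begin{proof}
The upper bound is eq.~\eqref{eq:jensen}. By Lemma~\ref{lem:thin}, we have $\wb\geq w$ whenever there are configurations with $t/n\to w$ and $\lim\frac1n\log\Gamma>R$. We build these from three components.

The uncoded bit, with $y_c=c$, is a $(1,0,2^{\Cm})$-configuration. The code $\{00,11\}$, with $y_c=c+01$, is a $(2,1,1)$-configuration. For the third, let $m\geq2$ and index $n_m=2^{m+1}$ coordinates by $(a,b)\in\fb_2^m\times\fb_2$. The code $\cD_m$ consists of the words $c_j(a,b)=a_j$, $j\in[m]$, and their complements. Define
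\begin{align*}
y_{c_j}(a,b)=\begin{cases}0,&a\in\{0,\one+e_j\},\\ b,&\text{otherwise},\end{cases}
\end{align*}
and extend this by complementation. For each $a$ in the second case, every codeword disagrees with $y_{c_j}$ in exactly one of $(a,0)$ and $(a,1)$. On the remaining four coordinates, $c_j$ has no disagreements, its complement has four, and every other codeword has two. So $\cD_m$ is an $(n_m,n_m/2-2,\Gamma_m)$-configuration, with
\begin{align*}
\Gamma_m=\frac{2m}{1+(2m-2)\theta^2+\theta^4}\xrightarrow{m\to\infty}2^{2\lambda}.
\end{align*}

By eq.~\eqref{eq:gap}, we can fix $m$ such that $\log\Gamma_m>4\Cm$ and $1/2-2/n_m>\wl$. Fill a fraction $\alpha$ of the coordinates with copies of $\cD_m$, up to rounding, and the rest with uncoded bits. Then $t/n\to w(\alpha)\coloneqq\alpha(1/2-2/n_m)$ and
\begin{align*}
\frac1n\log\Gamma\to(1-2w(\alpha))\Cm+\frac\alpha{n_m}(\log\Gamma_m-4\Cm).
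\end{align*}
For the $\alpha\in(0,1)$ with $w(\alpha)=\wl$, the first term equals $R$ and the second is positive. The limit still exceeds $R$ for a slightly larger $\alpha$, so $\wb>\wl$.

For the last claim, fix a large $m$, let $R<(\log\Gamma_m)/n_m$, and choose $\beta$ with $R/\log\Gamma_m<\beta<1/n_m$. Use $\lfloor\beta n\rfloor$ copies of $\cD_m$, and fill the other coordinates with copies of $\{00,11\}$ and at most one uncoded bit. Then $t/n\to1/2-2\beta$ and $\frac1n\log\Gamma\to\beta\log\Gamma_m>R$. Hence $\wb\geq1/2-2R/\log\Gamma_m$ for all small $R$. As $2/\log\Gamma_m\to1/\lambda$, this proves the claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We asked how much of the rescue window of \cite{SMD} a fixed binary code can realize. Among balanced linear codes, direct sums of repetition codes maximize the ratio of posterior to prior for an ML decoding, for any finite soft information. On the BSC, this determines the best SO at each feasible distance within a constant factor, and it gives the confidence radius $\frac12(1-R/\Cm)$ for $0<R<\Cm$. The radius for unrestricted codes is twice that value. Balanced nonlinear codes do strictly better than balanced linear ones, while linear codes that achieve capacity on the BSC or BEC cannot be rescued once $p\geq(1-R)/2$.

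Several questions remain open. We have not determined $\wb$ at a fixed positive rate, nor the largest probability with which a code can produce a rescue at a given distance. We also do not know whether a capacity-achieving linear code can be rescued when $p<u$ in Proposition~\ref{prop:capacity}. Finally, the analysis in \cite{SMD} allows noise with memory and extends to larger fields, whereas our proofs use both the binary alphabet and the independence of the noise.

\end{document}
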